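\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[skip=6pt]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\Select}{\mathrm{Select}}
\newcommand{\yes}{$\checkmark$}
\newcommand{\no}{$\times$}
\newcommand{\textbox}[2]{\begin{center}\setlength{\fboxsep}{8pt}%
\fbox{\begin{minipage}{.87\linewidth}\textbf{#1} #2\end{minipage}}\end{center}}

\title{Language Generation with Mutual Replay:\\When Models Collapse Each Other}
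\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Text produced by one language model ends up in the training data of others. Racca, Valko, and Sanyal showed that a single generator can withstand the replay of its \emph{own} outputs: every countable class remains generatable in the limit by a deterministic membership-query algorithm. We ask what happens when several generators are fed one another's outputs with no record of provenance. We prove that \emph{any} two deterministic membership-query generators that handle all countable classes can be made to hallucinate forever. This holds even if they run the same algorithm, use the same class (the infinite regular languages suffice), and see the same set of examples. They differ only in how the hypotheses are ordered and in when the examples arrive. Both differences are needed: a common ordering, or a known bound on the lag between the streams, restores deterministic generation for every finite population. So does private randomness, with no coordination at all. For infinite populations, private randomness fails even on a common stream, while a shared watermark succeeds. Finally, for every $k$ we give an uncountable class that $k$ models can generate but $k+1$ cannot.
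\end{abstract}

\section{Introduction}

Models trained on machine-generated text can degrade, a phenomenon known as \emph{model collapse} \citep{shumailov}. \citet{rvs} brought this feedback loop into the framework of \emph{language generation in the limit} \citep{km}. In their game, an adversary enumerates an unknown language and may insert the generator's earlier outputs, including the invalid ones. Their main positive result is that such replay does not prevent the generation of any countable class.

Their algorithm, Witness Protection, discards every example that matches one of its past outputs. It also refrains from outputting certain strings, so that it can trust them when they arrive. Both steps assume that it is the only source of synthetic text. A model does not know what other models have written, and it cannot stop them from outputting the strings it wants to protect.

It may seem that other models add little difficulty. If each of them converges, then together they produce finitely many invalid strings, and finite noise is harmless for countable classes \citep{rr,mvyz}. But this reasoning is circular, since each model converges only provided that the others do.

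\textbox{Question.}{Can models that are each immune to their own replay still collapse one another? If so, what must they share to prevent it?}

We show that two models can always keep each other's errors alive if they are deterministic and uncoordinated. We then determine which forms of coordination break the cycle. Table~\ref{tab:main} gives the answer for countable classes. The generators behind our positive results use no provenance information, not even a log of their own outputs, and do not know the size of the population.

\begin{table}[ht]
\centering
\caption{Can copies of one membership-query generator generate every countable class?}
\label{tab:main}
\smallskip
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Resource} & \textbf{One model} & \textbf{Finitely many} & \textbf{Infinitely many}\\
\midrule
None & \yes & \no\ (\ref{thm:two}) & \no\ (\ref{thm:infinite})\\
Bounded lag & \yes & \yes\ (\ref{thm:lag}) & \no\ (\ref{thm:infinite})\\
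Private coins & \yes & \yes\ (\ref{thm:coins}) & \no\ (\ref{thm:infinite})\\
Shared coins or a shared list & \yes & \yes\ (\ref{thm:coins}) & \yes\ (\ref{thm:coins})\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize The one-model column is due to \citet{rvs}. Numbers refer to theorems below.}
\end{table}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} defines the game and states the contributions. Section~\ref{sec:two} proves the impossibility for two deterministic models. Sections~\ref{sec:lag} and~\ref{sec:coins} give the algorithms. Section~\ref{sec:infinite} treats infinite populations, Section~\ref{sec:hierarchy} treats uncountable classes, and Section~\ref{sec:discussion} closes with open questions.

\section{Related Work}
\label{sec:related}

\paragraph{Generation with replay.}
The closest work is \citet{rvs}, which follows a study of replay in online learning by \citet{dmitriev}. It lists text from different models among the features that its game omits. Our game with one model is exactly theirs, so our algorithms extend their Theorem~6.1. Our hierarchy extends their Theorem~6.6, which separates generation with and without replay. \citet{genlimitlib} later characterized the finite classes that a single generator can generate properly under replay.

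\paragraph{Generation from contaminated data.}
\citet{rr} showed that countable classes tolerate finitely many false examples. \citet{mvyz} achieved this with membership queries, and showed that all countable classes remain generatable exactly when the fraction of contaminated examples vanishes. \citet{bpz} proved a strict hierarchy in the number of false examples for general classes. In these models the adversary chooses the noise subject to a budget. Here there is no budget, so their algorithms carry no guarantee. Their lower bounds do not apply either, because every false example must first be produced by a generator that we design.

\paragraph{Interacting models.}
Training several models on one another's outputs has been studied empirically and in statistical models \citep{vu,wu,wei}. That work analyzes given training procedures, often as a function of the interaction graph. We ask whether any procedure can succeed.

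\paragraph{Distributed computing.}
Our results resemble those for consensus. There, deterministic asynchronous protocols cannot tolerate a crash \citep{flp}, while partial synchrony \citep{dls} or private coins \citep{benor} remove the obstacle. We borrow this way of organizing the problem, but use no reduction from consensus.

\section{Setup and Results}
\label{sec:setup}

\subsection{Problem Setup}

The domain is $\N=\{1,2,\dots\}$, and its elements are called \emph{strings}. A \emph{language} is an infinite set of strings, and a \emph{class} is a set of languages. A \emph{history} is a nonempty finite sequence $\sigma$ of strings, and $c(\sigma)$ is its set of entries. For a stream $(x_t)$, write $X_t=\{x_1,\dots,x_t\}$ and $X_0=\emptyset$. The stream \emph{enumerates} $L$ if $\bigcup_tX_t=L$; repetitions are allowed. A \emph{generator} maps histories to strings. It \emph{generates a class $\cH$ in the limit} if, on every enumeration of every $K\in\cH$, its output in round $t$ lies in $K\setminus X_t$ for all large $t$.

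A countable class is presented as a \emph{list} $\bL=(L_1,L_2,\dots)$ of its members, possibly with repetitions. A \emph{membership-query generator} $\cG$, given a history $\sigma$, asks finitely many questions of the form ``$y\in L_i$?'' and returns a string $\cG^{\bL}(\sigma)$. A randomized generator also reads a random \emph{seed}, drawn once for the whole run, and must halt almost surely. We call $\cG$ \emph{universal} if, for every list and every enumeration of a language $K$ in that list, its outputs almost surely lie in $K\setminus X_t$ for all large $t$. The algorithm of \citet{km} and Witness Protection are deterministic and universal. Our lower bounds do not assume that generators are computable.

\textbox{Language Generation with Mutual Replay.}{\par\smallskip
\textbf{Setup.} A finite or countably infinite population of \emph{models}. Model $a$ runs a generator $\cG_a$.\par
\textbf{Game.} The adversary picks a target language $K$ and gives each model $a$ a list $\bL^a$ containing $K$. Seeds, if any, are then drawn. In round $t=1,2,\dots$:
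\begin{enumerate}[label=(\roman*),nosep]
\item each model $a$ is shown a string $x^a_t\in K\cup\{o^b_s: b\text{ a model},\ s<t\}$;
\item each model $a$ outputs $o^a_t=\cG_a^{\bL^a}(x^a_1,\dots,x^a_t)$.
\end{enumerate}
A play is \emph{legal} if it obeys (i) and shows every element of $K$ to every model.\par
\textbf{Outcome.} Model $a$ \emph{succeeds} if $o^a_t\in K\setminus X^a_t$ for all large $t$. It \emph{collapses} if $o^a_t\notin K$ for infinitely many $t$.}

The models have \emph{private coins} if their seeds are independent, and \emph{shared coins} if their seeds are equal. Our randomized guarantees hold with probability one for all legal plays simultaneously, so the adversary may inspect the seeds when choosing the streams. The adversary can always show every model the same enumeration of $K$. Lower bounds therefore only need to address universal generators.

\subsection{Main Definitions and Results}

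\subsubsection{Deterministic Generation with Mutual Replay}

The order of a list acts as an inductive bias. Two developers could agree on the hypotheses and on the corpus and still order both differently.

\textbox{Contribution 1.}{Any two deterministic universal generators can be made to collapse with two lists of the same class and two streams with the same set of entries (Theorem~\ref{thm:two}). Allowing a query to reveal an entire language does not help (Corollary~\ref{cor:local}).}

This applies in particular to generators that tolerate both their own replay and any finite amount of noise.

\subsubsection{Generation with Bounded Lag}

\begin{definition}[Lag]
Let $\delta:\N\to\N$ be nondecreasing with $\delta(t)\ge t$. A play has \emph{lag $\delta$} if, for all large $t$, every element of $K$ shown to some model by round $t$ is shown to all models by round $\delta(t)$.
\end{definition}

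Invalid strings are not constrained and may be shown to a single model. The choice $\delta(t)=2t$ covers a common stream as well as any unknown constant delay.

\textbox{Contribution 2.}{For every $\delta$, one deterministic generator succeeds in every finite population under lag $\delta$ (Theorem~\ref{thm:lag}).}

\subsubsection{Generation with Private and Shared Coins}

\textbox{Contribution 3.1.}{With private coins, every finite population can succeed without any bound on the lag. Each model withholds an arbitrarily small random fraction of the strings. With shared coins or a shared list, infinite populations can succeed too (Theorem~\ref{thm:coins}).}

\textbox{Contribution 3.2.}{Infinitely many independent copies of any universal generator can be made to collapse almost surely, even on one common stream (Theorem~\ref{thm:infinite}).}

Thus determinism, private coins, and shared coins have strictly increasing power.

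\subsubsection{Generation for General Classes}

For arbitrary classes we drop the lists and let generators be arbitrary functions.

\begin{definition}[Generatability by $k$ models]
A class $\cH$ is \emph{generatable by $k$ models} if there are deterministic generators $\cG_1,\dots,\cG_k$, which may depend on $\cH$ and $k$, that all succeed in every legal play with a target in $\cH$.
\end{definition}

For $k=1$ this is generatability in the limit with replay. The requirement only becomes stronger as $k$ grows, since the adversary may ignore the outputs of a model.

\textbox{Contribution 4.}{For every $k\ge1$, some class is generatable by $k$ models but not by $k+1$ (Theorem~\ref{thm:hierarchy}).}

\section{Deterministic Generation with Mutual Replay}
\label{sec:two}

Let $E$ be the set of even numbers. A \emph{finite variant} of $E$ is a set that differs from $E$ in finitely many strings. The class of infinite regular languages, with numbers written in unary or binary, contains all finite variants of $E$.

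\begin{theorem}[Two deterministic models collapse each other]
\label{thm:two}
Let $\cH$ be a countable class containing all finite variants of $E$. Let $\cG_1,\cG_2$ be deterministic universal membership-query generators, possibly equal. There are a target $K\in\cH$, two lists of $\cH$, and a legal play in which both models collapse. Moreover, the two streams have the same set of entries, and in every sufficiently late round at least one of the two outputs lies outside $K$.
\end{theorem}

Each model must eventually see all of $K$, and new valid examples may correct it. The adversary therefore shows new valid examples to only one model at a time. Meanwhile the other model, fed only its own outputs, keeps hallucinating. Its hallucinations form a language that sits far down the first model's list, and they eventually mislead the first model again. The two then exchange roles.

For a fixed generator and list, the \emph{echo} of a history $\sigma$ is the sequence defined by
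\[
y_n=\cG^{\bL}(\sigma y_1\cdots y_{n-1}),\qquad n\ge1.
\]
We say that $\sigma$ is \emph{locked on $L$} if its echo consists of distinct elements of $L\setminus c(\sigma)$. Echoes appear in Theorem~5.1 of \citet{rvs}. The next lemma adapts the locking-sequence argument of \citet{blum} to strings that become available only one per round.

\begin{lemma}[Locking with a delayed supply]
\label{lem:lock}
Let $\cG$ be deterministic and universal, let $\sigma$ be a history, and let $p_1,p_2,\dots$ be distinct strings. Suppose that $\bL$ contains $L=c(\sigma)\cup\{p_1,p_2,\dots\}$. Then there is a finite, possibly empty, sequence $\tau=(u_1,u_2,\dots)$ such that $\sigma\tau$ is locked on $L$ and every entry satisfies
\begin{equation}
\label{eq:supply}
u_n\in\{p_1,\dots,p_n\}\quad\text{or}\quad u_n=\cG^{\bL}(\sigma u_1\cdots u_{n-1}).
\end{equation}
\end{lemma}

\begin{proof}
Call $\tau$ \emph{feasible} if its entries lie in $L$ and satisfy \eqref{eq:supply}. Suppose that no feasible $\tau$ makes $\sigma\tau$ locked on $L$. Start with the empty $\tau$ and repeat the following step for $i=1,2,\dots$

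Let $(y_n)$ be the echo of $\sigma\tau$. There is a least $n$ with $y_n\notin L\setminus c(\sigma\tau y_1\cdots y_{n-1})$. Append $y_1,\dots,y_{n-1},p_i$ to $\tau$. Every step adds at least one entry, so $p_i$ is placed at position $i$ or later, and $\tau$ stays feasible.

In the limit, $\sigma\tau$ becomes an enumeration of $L$. Every step contributes a new round whose output is not an unseen element of $L$. This contradicts universality.
\end{proof}

We now build the lists while simulating the generators, as in the query lower bounds of \citet{cp} and \citet[Theorem~7.1]{rvs}.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix a list $(H_1,H_2,\dots)$ of $\cH$. At the start of each stage we have provisional lists $\bL^1,\bL^2$ and histories $\sigma_1,\sigma_2$ of a common length $T$. One model $a$ is the \emph{source} and the other model $b$ is the \emph{receiver}. Finitely many positions of each list are \emph{frozen} and will never change. One unfrozen position of $\bL^a$ holds a language called the \emph{bait}. We maintain three invariants.
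\begin{enumerate}[label=(I\arabic*),nosep]
\item Under the current lists, the $T$ rounds played so far obey rule (i) for $K$.
\item Every entry of the two lists, except possibly the bait, belongs to $\cH$. Every position that $b$ has queried in these rounds is frozen.
\item The echo of $\sigma_a$ under $\cG_a$ and $\bL^a$ consists of distinct strings outside $K$.
\end{enumerate}

\emph{Initialization.} Let $\bL^1=(\N\setminus E,H_1,H_2,\dots)$, with the first entry as bait. Lemma~\ref{lem:lock}, applied to $\sigma=(1)$ and $p_n=2n+1$, gives a history $\sigma_1$ on which model $1$ is locked on $\N\setminus E$. Put
\[
K=E\cup c(\sigma_1)\in\cH.
\]
The echo of $\sigma_1$ avoids $K$. Let $\sigma_2=\sigma_1$ and $\bL^2=(H_1,H_2,\dots)$, and freeze the positions that model $2$ queries on the prefixes of $\sigma_2$. The invariants hold with model $1$ as the source.

\emph{Stage $s\ge1$.} Let $(y_n)$ be the echo in (I3).

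\emph{Step 1: plant a new bait.} Let $w$ be $\sigma_a$ followed by the $s$-th smallest element of $K$. Write
\[
L=c(\sigma_bw)\cup\{y_1,y_2,\dots\}
\]
into an unfrozen position of $\bL^b$. By (I2), this changes none of the first $T$ outputs of $b$.

\emph{Step 2: lock the receiver.} Apply Lemma~\ref{lem:lock} to $\cG_b$, its new list, the history $\sigma_bw$, and $p_n=y_n$. Let $\tau$ be the result and let $m$ be the length of $w\tau$. Extend the histories to
\[
\sigma_ay_1\cdots y_m\qquad\text{and}\qquad\sigma_bw\tau.
\]
Model $a$ outputs $y_n$ in round $T+n-1$ and is shown it in round $T+n$. Every entry of $w$ lies in $K$ or was output before round $T$. The $n$-th entry of $\tau$ is shown after round $T+n$, and it is either one of $y_1,\dots,y_n$ or the preceding output of $b$. Hence the new rounds obey rule (i).

\emph{Step 3: remove the old bait.} In rounds $1,\dots,T+m$, model $a$ has made finitely many queries. Replace its bait by a finite variant of $E$ that gives the same answers to those queries. In $\bL^a$, freeze all queried positions and the positions $1,\dots,s$. Then write $H_1,\dots,H_s$ into unfrozen positions of $\bL^a$ and freeze these as well.

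Now exchange the roles of $a$ and $b$, with $L$ as the bait. Invariants (I1) and (I2) hold by construction. Since $\sigma_bw\tau$ is locked on $L$, its echo consists of distinct elements of $L\setminus c(\sigma_bw)\subseteq\{y_1,y_2,\dots\}$. These avoid $K$, which gives (I3).

\emph{The limit.} Each model is the source in every other stage. So every position of its list is eventually frozen at a member of $\cH$, and every member of $\cH$ is placed at a frozen position. The limit lists are therefore lists of $\cH$. No step changes the answer to a query from a round already played, so the limit lists produce exactly the simulated outputs.

In each stage, the receiver is shown everything the source had seen before that stage. Hence the two streams have the same set of entries. This set contains $K$ by Step~1, so the play is legal. Finally, in each of the rounds $T,\dots,T+m-1$, the source outputs a string outside $K$. These nonempty intervals cover all large rounds, and the source alternates.
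\end{proof}

The obstacle is that each output can depend on only a finite part of the list. How much a generator learns about that part does not matter.

\begin{corollary}[Stronger queries do not help]
\label{cor:local}
Suppose that a query at position $i$ returns the whole language $L_i$, and that each output uses finitely many queries. Then Theorem~\ref{thm:two} holds with $\cH$ replaced by a countable class $\cH'\supseteq\cH$ depending on the generators.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:lock} does not depend on the type of query. In Step~3, leave the old bait in place, and write all baits created so far into $\bL^a$ along with $H_1,\dots,H_s$. Let $\cH'$ consist of $\cH$ and all the baits, and read (I2) with $\cH'$ in place of $\cH$. The rest of the proof is unchanged.
\end{proof}

This covers, for example, subset queries and tests of whether finitely many listed languages have an infinite intersection.

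\section{Generation with Bounded Lag}
\label{sec:lag}

The adversary above withholds new valid examples from one model for as long as it takes to mislead the other. We show that it needs this freedom.

\begin{theorem}[Bounded lag suffices]
\label{thm:lag}
For every lag function $\delta$ there is a deterministic membership-query generator $\cG_\delta$, computable if $\delta$ is, with the following property. If finitely many models run $\cG_\delta$, on arbitrary lists containing the target, then all of them succeed in every legal play with lag $\delta$.
\end{theorem}

Every legal play of a finite population has lag $\delta$ for some $\delta$. By Theorem~\ref{thm:two}, no single deterministic generator works for all $\delta$.

Both of our algorithms choose their output by the same rule. It is a finite-query version of the familiar device of intersecting languages in order of priority \citep{cp,mvyz}. Suppose we are given $V\subseteq\{1,\dots,t\}$ and \emph{candidates} $y_j\in L_j$ for $j\le t$. Assign to each candidate $y$ the vector $(\mathbf 1[y\in L_i])_{i\in V}$, in increasing order of $i$. Let $\Select(V;y_1,\dots,y_t)$ be the first candidate whose vector is lexicographically largest.

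\begin{lemma}[Selection]
\label{lem:select}
If $j\in V$ and $y_j\in L_i$ for all $i\in V$ with $i<j$, then $\Select(V;y_1,\dots,y_t)\in L_j$.
\end{lemma}

\begin{proof}
The vector of $y_j$ consists of ones up to and including coordinate $j$. So does every vector that is lexicographically at least as large.
\end{proof}

Call $r$ a \emph{progress round} for $L_j$ if $x_r=\min(L_j\setminus X_{r-1})$. Call two strings \emph{$t$-twins} if they belong to exactly the same languages among $L_1,\dots,L_t$. Algorithm~\ref{alg:lag} combines two ideas. First, a progress round renews the number of counterexamples that a language is allowed. Second, the generator only outputs strings with many smaller twins, which keeps hallucinations too sparse to fill out a false language.

\begin{algorithm}[ht]
\caption{The generator $\cG_\delta$ in round $t$}
\label{alg:lag}
\begin{algorithmic}[1]
\For{$j=1,\dots,t$}
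\State $\rho_j(t)\gets$ the last progress round $r\le t$ for $L_j$, or $1$ if there is none
\State $y_j\gets$ the least $y\in L_j$ with $y>\max(X_t\cup\{t\})$ and at least $t^2$ smaller $t$-twins
\EndFor
\State $V_t\gets\{j\le t:\ |X_t\setminus L_j|\le\delta(\rho_j(t))^2\}$
\State Output $\Select(V_t;y_1,\dots,y_t)$
\end{algorithmic}
\end{algorithm}

At most $2^tt^2$ strings have fewer than $t^2$ smaller $t$-twins. So each search terminates, and each round uses finitely many membership queries. Every output is unseen by construction.

Fix a legal play of $k$ models with lag $\delta$. Superscripts indicate the model. Choose $z_a$ with $L^a_{z_a}=K$, and let $D^a=\bigcup_tX^a_t$. Call an index $j$ \emph{covered} for $a$ if $L^a_j\subseteq D^a$. In particular, $z_a$ is covered.

\begin{lemma}[Outputs come from covered languages]
\label{lem:covered}
There is $T\ge\max_az_a$ such that, for every model $a$ and every $t\ge T$ with $z_a\in V^a_t$, the output $o^a_t$ lies in $L^a_j$ for some covered $j\le z_a$.
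\end{lemma}

\begin{proof}
Fix a model and drop the superscripts. Let $i<z_a$ be an index that is not covered, and let $u=\min(L_i\setminus D)$. Each progress round for $L_i$ shows a new string smaller than $u$. Hence $\rho_i(t)$ is eventually constant.

If $D\setminus L_i$ is infinite, it follows that $i\notin V_t$ for all large $t$. If $D\setminus L_i$ is finite, then for all large $t$ the language $L_i$ contains every element of $D$ larger than $t$. Choose $T\ge\max_az_a$ so that these conclusions hold from round $T$ on, for all of the finitely many pairs $(a,i)$.

Let $t\ge T$ and $z_a\in V_t$, and let $j\le z_a$ be the least covered index in $V_t$. The candidate $y_j$ lies in $L_j\subseteq D$ and exceeds $t$. It therefore lies in $L_i$ for every $i\in V_t$ with $i<j$. Lemma~\ref{lem:select} applies.
\end{proof}

\begin{lemma}[Simultaneous renewal]
\label{lem:renew}
There are arbitrarily large $R$ such that $\delta(\rho^a_{z_a}(t))\ge R$ for every model $a$ and every $t\ge R$.
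\end{lemma}

\begin{proof}
Let $r_a\ge n$ be the first round by which $a$ has seen the $n$ smallest elements of $K$. The string shown to $a$ in that round is its least unseen element of $K$, so $r_a$ is a progress round for $K$. Put $r=\min_ar_a$ and $R=\max_ar_a\ge n$. For large $n$, the lag condition gives $R\le\delta(r)$. For $t\ge R$ we have $\rho^a_{z_a}(t)\ge r_a\ge r$, and $\delta$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lag}]
Take $T$ from Lemma~\ref{lem:covered} and $R\ge\max\{T,k\}$ from Lemma~\ref{lem:renew}. We show that every output from round $R$ on lies in $K$.

Suppose not. Let $y$ be the \emph{smallest string} outside $K$ that any model outputs in any round from $R$ on, say $y=o^a_t$ with $t\ge R$. Put
\[
B=\{x\in D^a\setminus K:\ x<y\}.
\]
Every element of $B$ was output by some model. By the minimality of $y$, this happened before round $R$. Hence
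\[
|B|\le k(R-1)<R^2.
\]
Since $y>\max X^a_t$, we have $X^a_t\setminus K\subseteq B$. Lemma~\ref{lem:renew} now gives $z_a\in V^a_t$. By Lemma~\ref{lem:covered}, $y\in L^a_j$ for some covered $j\le z_a\le t$.

The string $y$ has at least $t^2\ge R^2$ smaller $t$-twins. Like $y$, they lie in $L^a_j$ and outside $L^a_{z_a}=K$. Since $L^a_j\subseteq D^a$, they all belong to $B$. This contradicts $|B|<R^2$.
\end{proof}

\section{Generation with Private and Shared Coins}
\label{sec:coins}

We now allow arbitrary lag. Each model confines its outputs to an \emph{allowed set} $O$, a static analogue of the green list in the watermark of \citet{kirchenbauer}. An allowed set has \emph{rate} $p\in(0,1)$ if it includes each string independently with probability $p$.

\begin{theorem}[Watermarks suffice]
\label{thm:coins}
Fix a target and lists containing it, and let every model run Algorithm~\ref{alg:block}. In each of the following cases, with probability one, all models succeed in every legal play.
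\begin{enumerate}[label=(\alph*),nosep]
\item The allowed sets are independent, with rates satisfying $\sum_ap_a<\infty$. This includes every finite population, with any rates.
\item All models use the same allowed set, of any rate.
\item All models hold the same list and compute their allowed set from it by the deterministic membership-query procedure given in the proof.
\end{enumerate}
\end{theorem}

Witness Protection rejects a hypothesis upon seeing one witness string that it has never output. We replace the single witness by a block of witnesses. A model need not know which members of a block were withheld by the whole population. It is enough that one of them was.

We first reindex each list by a fixed computable map so that every language in it occurs infinitely often. If $|L_j\setminus L_i|\ge i+j$, the \emph{block} $W_{ij}$ is the set of the $i+j$ smallest elements of $L_j\setminus L_i$. Otherwise $W_{ij}$ does not exist. Whether $W_{ij}$ exists and lies in a given finite set $X$ can be decided by querying the strings up to $\max X$.

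\begin{algorithm}[ht]
\caption{Block witnesses with allowed set $O$, in round $t$}
\label{alg:block}
\begin{algorithmic}[1]
\For{$j=1,\dots,t$}
\State $y_j\gets$ the least $y\in L_j\cap O$ with $y>\max(X_t\cup\{t\})$
\EndFor
\State $V_t\gets\{i\le t:\ X_t\text{ contains no block }W_{ij}\text{ with }j\le t\}$
\State Output $\Select(V_t;y_1,\dots,y_t)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Eventual validity]
\label{lem:block}
Let $U$ contain all outputs of all models in a legal play. A model running Algorithm~\ref{alg:block} halts in every round and succeeds, provided that
\begin{enumerate}[label=(\arabic*),nosep]
\item $L_j\cap O$ is infinite for every $j$, and
\item for some $z$ with $L_z=K$, no block $W_{zj}$ is contained in $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (1), every search terminates. Each block $W_{zj}$ is disjoint from $K$, and $X_t\setminus K\subseteq U$. So (2) gives $z\in V_t$ for all $t\ge z$.

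Consider $i<z$. If $K\setminus L_i$ is infinite, then $W_{iz}$ exists and is a finite subset of $K$. It is eventually shown in full, after which $i\notin V_t$ for all $t\ge z$. If $K\setminus L_i$ is finite, then $y_z\in L_i$ for all large $t$, because $y_z\in K$ and $y_z>t$. By Lemma~\ref{lem:select}, all late outputs lie in $K$. They are unseen by construction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coins}]
Let $U$ be the union of the allowed sets. It contains every output of every play.

In cases (a) and (b), each string lies outside $U$ independently with a common probability $q>0$. Indeed, $q=\prod_a(1-p_a)$ in case (a), and $q=1-p$ in case (b). Fix a model. Condition (1) holds almost surely, since its list has countably many entries and each is infinite. For every $z$ with $L_z=K$,
\[
\Pr[\text{some block }W_{zj}\text{ lies in }U]\le\sum_{j\ge1}(1-q)^{z+j}\le\frac{(1-q)^z}{q}.
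\]
There are arbitrarily large such $z$, so condition (2) fails with probability zero. A union bound over the countably many models finishes these two cases.

In case (c), put $v_0=0$. For $n\ge1$, let $v_n$ be the least element of $L_n$ larger than $v_{n-1}$ such that $\{v_1,\dots,v_n\}$ contains no block. Only the finitely many blocks with $i+j\le n$ can fit in this set. By induction, any string outside these blocks passes the test. So $v_n$ exists and can be found with finitely many queries.

Let $O=U=\{v_1,v_2,\dots\}$. Membership in $O$ is decidable from the list because the sequence increases. Condition (1) holds because every language recurs in the list. Condition (2) holds because $O$ contains no block at all.
\end{proof}

In case (a), no model ever tests an example for a watermark. Also, the guarantee for one model uses nothing about the others except that they respect their own allowed sets. They may run different algorithms and need not converge.

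\section{Generation in Infinite Populations}
\label{sec:infinite}

Models with serial numbers $a=1,2,\dots$ can use the rates $p_a=2^{-a}$. Identical copies cannot make their rates summable. We show that no other use of private coins helps them, even when there is no lag.

\begin{theorem}[Private coins fail for infinitely many copies]
\label{thm:infinite}
Let $\cG$ be a universal, possibly randomized, membership-query generator. There are a countable class $\cH$, a target $K\in\cH$, lists $\bL^1,\bL^2,\dots$ of $\cH$, and a fixed stream $(x_t)$ with the following property. Suppose that each model $a\in\N$ runs $\cG$ on $\bL^a$ with private coins and is shown $(x_t)$. Then, almost surely, the play is legal and every model collapses.
\end{theorem}

An output of positive probability is almost surely produced by one of infinitely many copies. To exploit this, we need to steer a copy through its list. Write $\cG^L$ for $\cG$ run on the list $(L,L,\dots)$. A \emph{condition} is a pair $(\sigma,F)$ of a history and a finite set disjoint from $c(\sigma)$. A language \emph{fits} the condition if it contains $c(\sigma)$ and avoids $F$.

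\begin{lemma}[Steering]
\label{lem:steer}
There is a condition $(\sigma,F)$ such that, for every language $L$ that fits it and every history $\pi$ with prefix $\sigma$ and $c(\pi)\subseteq L$,
\[
\Pr[\cG^L(\pi)\in L\setminus c(\pi)]>1/2.
\]
\end{lemma}

\begin{proof}
Suppose not, and start from any condition $(\sigma_1,F_1)$. Given $(\sigma_n,F_n)$, choose $L$ and $\pi_n$ that violate the inequality. Choose $m\ge\max(c(\pi_n)\cup F_n)$ so large that two things hold. First, $L$ has at least $n$ elements up to $m$. Second, with probability at least $3/4$, the computation $\cG^L(\pi_n)$ queries and returns only strings up to $m$.

Let $\sigma_{n+1}$ be $\pi_n$ followed by the elements of $L$ up to $m$, and let $F_{n+1}=\{1,\dots,m\}\setminus L\supseteq F_n$. Every language $L'$ fitting the new condition agrees with $L$ up to $m$. Hence
\[
\Pr[\cG^{L'}(\pi_n)\notin L'\setminus c(\pi_n)]\ge1/4.
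\]
The histories $\sigma_n$ converge to an enumeration of an infinite set $L_\infty$ that fits all the conditions. With probability at least $1/4$, the generator $\cG^{L_\infty}$ errs on infinitely many of the prefixes $\pi_n$. This contradicts universality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Take $(\sigma,F)$ from Lemma~\ref{lem:steer}. Define the disjoint languages
\[
K=c(\sigma)\cup(E\setminus F),\qquad Z=\N\setminus(K\cup F).
\]
Let $\Pi$ be the countable set of histories that have prefix $\sigma$ and avoid $F$.

For $\pi\in\Pi$, the language $L_\pi=c(\pi)\cup Z$ fits the condition. By the lemma and countable additivity, there are a string $y(\pi)\in Z\setminus c(\pi)$ and a number $n(\pi)$ with the following property. With positive probability, $\cG^{L_\pi}(\pi)$ returns $y(\pi)$ and queries only the first $n(\pi)$ positions of the list. Define the \emph{continuation} of $\pi$ by $y_i=y(\pi y_1\cdots y_{i-1})$, and let $P_\pi=c(\pi)\cup\{y_1,y_2,\dots\}$. The $y_i$ are distinct elements of $Z$. Put
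\[
\cH=\{K\}\cup\{L_\pi,P_\pi:\pi\in\Pi\}.
\]

For each $\pi\in\Pi$, include infinitely many models whose list consists of $n(\pi)$ copies of $L_\pi$ followed by a list of $\cH$. By independence, the following event has probability one: for every $\pi\in\Pi$, some model outputs $y(\pi)$ on the history $\pi$. Number the models $1,2,\dots$

The stream begins with $\sigma$. In stage $s$, append the $s$-th smallest element of $K$, and call the resulting history $\pi\in\Pi$. Together with its continuation, $\pi$ enumerates $P_\pi$, which is in every list. By universality, there is an $n$ such that, with probability at least $1-2^{-s}$, each of the first $s$ models outputs an element of $P_\pi\setminus c(\pi)\subseteq Z$ on $\pi y_1\cdots y_n$. Append $y_1,\dots,y_n$ and end the stage.

The stream contains all of $K$. Each of its entries outside $K$ equals $y(\pi')$, where $\pi'$ is the history preceding that entry. So the play is almost surely legal. By the Borel--Cantelli lemma, almost surely every model outputs a string in $Z$ at the end of all but finitely many stages.
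\end{proof}

\section{Generation for General Classes}
\label{sec:hierarchy}

Generators designed for a known countable class can agree on a list, and Theorem~\ref{thm:coins}(c) then applies. For uncountable classes, each additional model has a cost even when all generators are designed together.

\begin{theorem}[A strict hierarchy in the number of models]
\label{thm:hierarchy}
For every $n\ge1$ there is a class $\cH_n$ that is generatable by $k$ models if and only if $2k\le n$. In particular, $\cH_{2k}$ is generatable by $k$ models but not by $k+1$.
\end{theorem}

Partition $\N$ into infinite sets $A_0,A_1,M_1,\dots,M_n$, and call the $M_i$ \emph{regions}. For $e\in\{0,1\}$, let
\[
\cC_e=\{C\subseteq A_0\cup A_1:\ A_e\setminus C\text{ is finite}\}.
\]
A language has \emph{type $e$} if it equals $F\cup C$, where $C\in\cC_e$ and $F\subseteq\bigcup_iM_i$ is a finite set with $|F\cap M_i|\equiv e\pmod 2$ for every $i$. The class $\cH_n$ consists of $M_1,\dots,M_n$ and all languages of type $0$ or $1$.

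The parities store the type in a repetition code of length $n$. Each model can be forced to corrupt one region. A model knows which region it has corrupted itself, so it faces one erasure and $k-1$ errors, and decoding requires $n\ge2k$. Forcing outputs by a language of markers is an idea from \citet[Theorem~6.6]{rvs}. The need to learn the type comes from the next lemma, a form of the counterexamples to closure under unions of \citet{hanneke} and \citet{bpz}.

\begin{lemma}
\label{lem:union}
The class $\cC_0\cup\cC_1$ is not generatable in the limit.
\end{lemma}

\begin{proof}
Suppose that $\cG$ generates it. We build a stream in stages and keep a finite set $B\subseteq A_0$ of banned strings, initially empty. In stage $s$, append the $s$-th element of $A_1$, obtaining a history $\sigma$. Then start appending the elements of $A_0\setminus B$ in order. Since $c(\sigma)\cup(A_0\setminus B)\in\cC_0$, the generator eventually outputs an unseen element of $A_0$. Ban that element and end the stage. The final stream enumerates a member of $\cC_1$ that contains no banned string, so $\cG$ errs in every stage.
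\end{proof}

\begin{lemma}
\label{lem:upper}
If $n\ge2k$, then $\cH_n$ is generatable by $k$ models.
\end{lemma}

\begin{proof}
The \emph{home} of a model is the region containing its first example, or $M_1$ if there is no such region. While $X_t$ lies inside its home, the model outputs an unseen element of its home. Otherwise it takes the majority $e$ of the parities of $|X_t\cap M_i|$ over the other $n-1$ regions, breaking ties by $0$. It then outputs an element of $A_e$ larger than $\max(X_t\cup\{t\})$.

If the target is $M_i$, then by induction all examples and outputs lie in $M_i$, and every model succeeds. Suppose that the target is $F\cup C$, of type $e$, and fix a model. No model outputs a string from a region other than its own home. At most $k-1$ of the $n-1$ voting regions are homes. In each of the others, eventually $X_t\cap M_i=F\cap M_i$, and there are at least $n-k\ge k$ of them. So the majority is eventually $e$, and all large elements of $A_e$ lie in the target.
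\end{proof}

\begin{lemma}
\label{lem:lower}
If $n\le2k-1$, then $\cH_n$ is not generatable by $k$ models.
\end{lemma}

\begin{proof}
Suppose that $\cG_1,\dots,\cG_k$ always succeed. Each of them then generates $\cH_n$ in the limit without replay. Partition $\{2,\dots,n\}$ into sets $I_0,I_1$ of size at most $k-1$. Assign a model $b(i)$ to each region, so that $b(1)=1$ and $b$ maps each $I_e$ injectively into $\{2,\dots,k\}$.

Since $M_i\in\cH_n$, there is a history $\sigma_i$ in $M_i$ with $y_i:=\cG_{b(i)}(\sigma_i)\in M_i\setminus c(\sigma_i)$. Choose a finite set $F_i$ with $c(\sigma_i)\cup\{y_i\}\subseteq F_i\subseteq M_i$, of odd size if $i\in I_0\cup\{1\}$ and of even size if $i\in I_1$. Put
\[
F=\bigcup_iF_i,\qquad F^0=F\setminus\{y_i:i\in I_0\cup\{1\}\},\qquad F^1=F\setminus\{y_i:i\in I_1\}.
\]
The set $F^e$ has parity $e$ in every region and contains every $c(\sigma_i)$. Let $\pi$ consist of $\sigma_1$, then repetitions of its first entry until the length exceeds that of every $\sigma_i$, and then all elements of $F$.

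Let $e\in\{0,1\}$, let $C\in\cC_e$, and let $(u_t)$ enumerate $C$. Consider the following play with target $F^e\cup C$. Model $1$ is shown $\pi u_1u_2\cdots$. For $i\in I_e$, model $b(i)$ is shown $\sigma_i$ and then an enumeration of the target. Every other model is shown an enumeration of the target.

The only invalid examples are the strings in $F\setminus F^e$. Each is some $y_i$ that model $b(i)$ outputs before it is shown. So the play is legal, and model $1$ succeeds. As $c(\pi)=F$, for all large $t$ we get
\[
\cG_1(\pi u_1\cdots u_t)\in C\setminus\{u_1,\dots,u_t\}.
\]
The prefix $\pi$ depends on neither $e$ nor $C$. Hence $\tau\mapsto\cG_1(\pi\tau)$ generates $\cC_0\cup\cC_1$ in the limit, contradicting Lemma~\ref{lem:union}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
Combine Lemmas~\ref{lem:upper} and~\ref{lem:lower}.
\end{proof}

\section{Discussion and Open Questions}
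\label{sec:discussion}

A guarantee against self-replay does not extend to a population, even to two copies of one algorithm. The remedies we found suggest two conclusions.
\begin{itemize}
\item \emph{Withholding can replace detection.} \citet{rvs} ask whether the explicit filtering of replayed examples can be avoided. For countable classes it can. Algorithm~\ref{alg:block} restricts its outputs but never tries to recognize a synthetic example. In a finite population, it works even though no model can read another's watermark.
\item \emph{Timing is a form of coordination.} The collapse in Theorem~\ref{thm:two} persists because the models are corrected at different times. If valid data reaches all of them within a known lag, they can recover together without sharing a key or a class.
\end{itemize}

These are worst-case statements about eventual correctness, and they assume exact replay and a common target. They give no convergence rates and no guarantee on how much of the target is generated.

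Several questions remain. The lists built in Theorem~\ref{thm:two} can consist of regular languages, but their order need not be computable. If only computable lists must be handled, fixing a typical shared seed in Theorem~\ref{thm:coins}(b) gives a deterministic generator, since there are countably many such lists. That generator is not computable, and we do not know whether a computable deterministic one exists. It would also be useful to characterize the classes generatable by $k$ models, in the spirit of the finite-witness characterization that \citet{witness} give without replay. Finally, Algorithm~\ref{alg:lag} relies on skipping many valid strings, and we do not know whether bounded lag alone permits generation with breadth.

\end{document}
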